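# Non-oblivious Strategy Improvement on Two Families of Friedmann: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fearnley's non-oblivious strategy improvement algorithms record certain subgames, called snares, and reuse them in later iterations. He argued informally that this makes the all-switches and optimal policies polynomial on two families of games due to Friedmann. We give a short and complete proof. On the $n$-bit game of either family, with the standard mean-payoff weights, both of his algorithms stop after $O(n^4\log n)$ iterations. This holds from every starting strategy under which no vertex has valuation $-\infty$. The proof does not follow the run of the algorithm. It shows that convergence is geometric for as long as no new snare is recorded. The same calculation with reduced costs also proves the general properties of snares on which the algorithms rest.

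## 1 Introduction

This paper concerns the running time of strategy improvement for mean-payoff games. In these games two players, Max and Min, move a token around a finite weighted graph, and they compete over the long-run average of the weights that it visits. The algorithm of Björklund and Vorobyov [2] keeps a strategy for Max, evaluates it, and changes it along edges that look profitable. A switching policy decides which of these edges to take. The all-switches policy changes the strategy at every vertex where it can, and Schewe's optimal policy [14] takes the best combination of profitable edges.

Friedmann constructed two families of games on which strategy improvement simulates a binary counter. The first is aimed at the all-switches policy, and we use it in the form given in the journal paper [8]. The second is aimed at the optimal policy as well [7]. In both, each bit is a short cycle that is closed and reopened many times.

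Fearnley [5] responded by giving strategy improvement a memory. He defined snares, showed that certain profitable edges reveal them, and showed that a recorded snare can later be used to improve a strategy. His headline result is that both policies, once augmented in this way, take polynomial time on both families. It is argued informally in [5, Section 8.2], by starting from Friedmann's account of the counter and explaining that a reopened bit will be closed again at once. To complete that argument one would have to follow the augmented run after it has departed from the sequence of strategies that Friedmann analysed. We do not know of a complete proof in the literature.

The result is about particular algorithms on particular games. Friedmann later built other games on which snare memorization takes superpolynomial time [9]. Recent preprints give polynomial algorithms for all mean-payoff games by different methods (see [4]), and we make no use of them.

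**Our contributions.** We prove Fearnley's result, as Theorem 12, without using the counter. We compare the current strategy with a later one. Either the current iteration covers a $1/|V|^2$ fraction of the distance between them, or the later strategy exploits a snare that has not been recorded yet. Friedmann's games have only $n$ connected snares, and such a snare is recorded before it is exploited. The run therefore splits into at most $n+1$ phases of geometric convergence. The argument is the same for both policies and for every permitted starting strategy.

We assume none of the results of [5] or [2]. Fearnley's general results on snares (Theorem 4 and Propositions 12 and 14–17 of [5]) are all proved here. His proofs use both correctness theorems of [2], an auxiliary game, and specially constructed counter-strategies. We replace these by one telescoping sum. For Propositions 2 and 7 his arguments were already short, and ours are essentially the same. The only theorem that we quote is Schewe's, which says that the optimal policy exists and can be computed in polynomial time.

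Our tools have a history. Reduced costs were brought to mean-payoff games by Gurvich, Karzanov and Khachiyan [10], and they are used to present Schewe's algorithm in [3]. The cost of the cheapest escape from a subgame drives the algorithm of [1], as well as that of [5]. Geometric convergence is the basis of the bounds of Ye [16] and of Hansen, Miltersen and Zwick [11]. The idea of proving it only between the appearances of new cycles is due to Post and Ye [13], and has been applied to a class of games in [12]. Finally, Schewe, Trivedi and Varghese [15], while studying a different algorithm, remark that the bits are the only places where Max can win in the first family. What we add is Proposition 9, which connects geometric convergence with snares, and its application to Fearnley's algorithms.

## 2 Preliminaries

A game $G$ is a finite directed graph $(V,E)$ with weights $w:V\to\mathbb Z$. It has a *sink* $\bot$, which has weight $0$ and no outgoing edges. Every other vertex has an outgoing edge and belongs to Max or to Min. In [2, 5] every Max vertex is given a *retreat edge* to the sink. Our proofs hold with or without these edges. We write $N=|V|$ and $M=\max_v|w(v)|$.

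Cycles are always simple. The weight of a cycle, or of a path to the sink, is the sum of the weights of its vertices. The minimum of the empty set is $\infty$.

A *strategy* for a player selects one successor at each of that player's vertices. A Max strategy $\sigma$, a Min strategy $\tau$ and a starting vertex determine a play, which either reaches the sink or ends by repeating a cycle. An infinite play has positive mean payoff exactly when that cycle has positive weight. We say that $\tau$ is *winning* for Min on a set $X$ if no Max strategy produces such a play against $\tau$ from a vertex of $X$.

We write $G_\sigma$ for the graph formed by the edges of $\sigma$ and all of Min's edges. If $F$ is a set of Max edges, at most one from each vertex, then $\sigma[F]$ is the result of switching $\sigma$ to those edges. For a single edge we write $\sigma[v\mapsto u]$.

A *bottom component* of a graph is a strongly connected component that no edge leaves. Every vertex can reach one.

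## 3 Snares

A snare is a subgame in which Max wins for as long as Min stays inside.

**Definition 1 (Snare [5]).** Let $W$ be a nonempty set of vertices, each with a successor in $W$, and let $\chi$ select a successor in $W$ for each Max vertex of $W$. The *graph* of $(W,\chi)$ consists of the edges of $\chi$ and Min's edges inside $W$. The pair is a *snare* if every cycle of this graph is positive. An *escape* is a Min edge that leaves $W$.

We call a snare *connected* if its graph is strongly connected. Min cannot afford to ignore the escapes.

**Proposition 2.** *Let $(W,\chi)$ be a snare. If a Min strategy $\tau$ uses no escape, then the edges of $\chi$ and $\tau$ contain a positive cycle in $W$. In particular, a strategy that is winning for Min on a set containing $W$ uses an escape.*

## 4 Strategy Improvement

The *valuation* of a play is its weight if it reaches the sink, $\infty$ if it ends in a positive cycle, and $-\infty$ otherwise. We write $\mathrm{Val}^\sigma(v)$ for the least valuation that Min can obtain from $v$ against $\sigma$, and we put
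$$\Phi(\sigma)=\sum_{v\in V}\mathrm{Val}^\sigma(v).$$

We call $\sigma$ *admissible* if no vertex has valuation $-\infty$. Strategy improvement always starts from such a strategy. Min can follow any cycle or simple path of $G_\sigma$. Hence $\sigma$ is admissible exactly when every cycle of $G_\sigma$ is positive, and then $\mathrm{Val}^\sigma(v)$ is the shortest-path distance from $v$ to the sink in $G_\sigma$.

We call $\sigma$ *finite* if all of its valuations are finite. As in [5], every procedure stops if a valuation of $\infty$ appears, since Max has then found a vertex from which he wins. This will not happen in Friedmann's games.

For a finite $\sigma$, fix a *best response* $\mathrm{br}(\sigma)$, which is a Min strategy that attains every valuation. The edges of $\sigma$ and $\mathrm{br}(\sigma)$ form a shortest-path tree $T^\sigma$ directed towards the sink. A Max edge $(v,u)$ is *profitable* if $\mathrm{Val}^\sigma(u)>\mathrm{Val}^\sigma(\sigma(v))$. We will measure every edge by its reduced cost, which we call its slack.

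**Definition 3 (Slack).** For a finite strategy $\sigma$, the *slack* of an edge $(v,u)$ is
$$r^\sigma(v,u)=w(v)+\mathrm{Val}^\sigma(u)-\mathrm{Val}^\sigma(v).$$
The slack of a path or cycle is the sum of the slacks of its edges.

Edges of $T^\sigma$ have slack zero, and edges of $G_\sigma$ have non-negative slack. A Max edge is profitable exactly when its slack is positive.

Slacks telescope. The slack of a cycle equals its weight, and the slack of a path from $v$ to the sink equals its weight minus $\mathrm{Val}^\sigma(v)$. Therefore every admissible strategy $\rho$ satisfies
$$\mathrm{Val}^\rho(v)-\mathrm{Val}^\sigma(v)=\min\{\,r^\sigma(\pi):\pi\text{ is a path from }v\text{ to }\bot\text{ in }G_\rho\,\}.\tag{1}$$
This gives the correctness of strategy improvement [2], in the quantitative form that we need.

**Proposition 4.** *Let $\sigma$ be finite, and let $F$ be a set of profitable edges, at most one from each vertex. Then $\sigma[F]$ is admissible, no valuation decreases, and for each $(v,u)\in F$ the valuation of $v$ increases by at least $r^\sigma(v,u)$. If $\sigma$ has no profitable edge then it is optimal, meaning that no strategy has a larger valuation at any vertex.*

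The policy $\mathrm{All}$ switches every vertex that has a profitable edge to a successor of highest valuation. The policy $\mathrm{Optimal}$ switches a set of profitable edges whose result is at least as good, at every vertex, as the result of any other such set. Schewe [14] showed that a set with this property exists and can be found in polynomial time.

## 5 Profitable Back Edges

In this section we show how snares are found. Let $\sigma$ be finite, and let $\mathrm{Subtree}(v)$ be the set of vertices whose path in $T^\sigma$ contains $v$. A profitable edge $(v,u)$ is a *back edge* if $u\in\mathrm{Subtree}(v)$. Its *critical set* $K$ consists of the vertices that can be reached from $u$ in $G_\sigma$ without leaving $\mathrm{Subtree}(v)$. We write $\mathrm{Snare}^\sigma(v,u)$ for $K$ together with the restriction of $\sigma[v\mapsto u]$ to $K$.

**Proposition 5.** *If $(v,u)$ is a profitable back edge of a finite strategy $\sigma$, then $\mathrm{Snare}^\sigma(v,u)$ is a connected snare containing $v$. If this snare has an escape, then $\sigma[v\mapsto u]$ is finite and its best response uses an escape.*

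A finite strategy is *consistent* with a snare if its best response uses an escape, and *inconsistent* otherwise. Inconsistency always supplies a profitable edge, because a positive cycle must contain an edge of positive slack.

**Proposition 6.** *If a finite strategy $\sigma$ is inconsistent with a snare $(W,\chi)$, then some edge of $\chi$ is profitable in $\sigma$.*

## 6 Using Snares To Measure Progress

We now describe Fearnley's algorithms and bound the progress that they make. The procedure $\mathrm{FixSnare}(\sigma,(W,\chi))$ switches profitable edges of $\chi$, one at a time, until the strategy is consistent with the snare. Its effect is estimated by the slack of the cheapest escape:
$$\mathrm{SnareIncrease}^\sigma(W)=\min\{\,r^\sigma(x,y):(x,y)\text{ is an escape from }W\,\}.$$
If this number is positive then $\sigma$ is inconsistent with the snare, since the edges of $\mathrm{br}(\sigma)$ have slack zero.

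**Proposition 7.** *Let $\sigma$ be finite and inconsistent with a snare $(W,\chi)$. After at most $|W|$ switches, $\mathrm{FixSnare}$ reaches a strategy $\sigma'$ that is consistent with the snare or has a valuation of $\infty$. Moreover, $\Phi(\sigma')-\Phi(\sigma)\ge\mathrm{SnareIncrease}^\sigma(W)$.*

For a policy $\alpha$, let $\alpha(\sigma)$ be the strategy that it produces from $\sigma$. The algorithm $\mathrm{Augment}(\alpha)$ of [5] is as follows. Ties between snares may be broken arbitrarily.

```
S := ∅
while σ has a profitable edge:
    add Snare^σ(v,u) to S for every profitable back edge (v,u)
    if S is not empty, pick (W,χ) in S with the largest SnareIncrease^σ(W)
    if S is empty or Φ(α(σ)) − Φ(σ) > SnareIncrease^σ(W):
        σ := α(σ)
    else:
        σ := FixSnare(σ,(W,χ))
```

An iteration gains at least as much as any single edge or recorded snare promises.

**Proposition 8.** *Let $\alpha$ be $\mathrm{All}$ or $\mathrm{Optimal}$, and suppose that an iteration of $\mathrm{Augment}(\alpha)$ starts from a finite strategy $\sigma$ and increases $\Phi$ by $\delta$. Then $\delta\ge1$, every Max edge has $\sigma$-slack at most $\delta$, and every snare in $S$ has $\mathrm{SnareIncrease}^\sigma(W)\le\delta$.*

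The next proposition is the key step. It says that if a much better strategy exists, and no single edge accounts for this, then a snare does.

**Proposition 9.** *Let $\sigma$ and $\rho$ be finite strategies, and suppose that every Max edge has $\sigma$-slack at most $\delta$, where $\delta\ge0$. If $\Phi(\rho)-\Phi(\sigma)>N^2\delta$, then there is a connected snare of the form $(W,\rho|_W)$ with $\mathrm{SnareIncrease}^\sigma(W)>\delta$.*

## 7 Friedmann's Examples

We first describe the games and find their snares. We then bound the number of iterations.

### 7.1 The Games

Friedmann's examples are parity games with $O(n)$ vertices and priorities of size $O(n)$. Each has a final vertex of priority 1, whose only edge is a loop. That vertex becomes the sink (compare [6, Section 6]). Every other vertex $v$, of priority $\Omega(v)$, receives the standard weight $(-N)^{\Omega(v)}$. A cycle is then positive exactly when its highest priority is even.

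The table shows the second family [7, Figure 6]. We write $d'$ and $y'$ for Friedmann's $t$ and $w$. The index $i$ ranges over $0\le i<n$, the vertices $a_j$ and $b_j$ exist for $0\le j\le3n$, and $b_{-1}$ means $d$. All priorities are distinct.

| Vertex | Owner | Priority | Successors |
|---|---|---|---|
| $e_i$ | Max | $6i+9$ | $f_i$, $s$, $c$, and $a_{3j+2}$ for $j\le i$ |
| $f_i$ | Max | $6i+11$ | $g_i$, every $k_j$, and $a_{3j+1}$ for $j\le i$ |
| $g_i$ | Max | $6i+13$ | $h_i$, and $a_{3j}$ for $j\le i+1$ |
| $h_i$ | Min | $6i+14$ | $e_i$, $m_i$ |
| $l_i$ | Max | $6i+10$ | $k_i$, $z_i$ |
| $z_i$ | Max | $12n+4i+15$ | $p$, and $l_j$ for $j>i$ |
| $k_i$ | Min | $12n+4i+17$ | $h_i$ |
| $m_i$ | Min | $12n+4i+18$ | $z_i$ |
| $a_j$ | Min | $6n+2j+10$ | $b_j$ |
| $b_j$ | Max | $6n+2j+9$ | $b_{j-1}$, $s$, $x$ |
| $c$ | Min | $12n+11$ | $d$ |
| $d$ | Max | $12n+12$ | $d'$, $x$ |
| $d'$ | Max | $3$ | $s$, $x$ |
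| $s$ | Max | $2$ | $p$, every $k_j$ |
| $x$ | Max | $12n+14$ | $y$, $y'$ |
| $y$ | Max | $5$ | $y'$, $l_0$ |
| $y'$ | Max | $7$ | $y$, $p$, and $l_j$ for $j>0$ |
| $p$ | Min | $16n+16$ | $\bot$ |

The *bits* are the $n$ cycles $C_i=(e_i,f_i,g_i,h_i)$. Three facts can be read from the table, and retreat edges do not affect them.

- **(F1)** The bits are disjoint positive cycles without chords. The only Min vertex of $C_i$ is $h_i$, the only escape is $(h_i,m_i)$, and the only edge that enters $C_i$ is $(k_i,h_i)$.
- **(F2)** On a cycle, $m_i$ is followed by $z_i$, which is followed by some $l_j$ with $j>i$. Each $l_j$ on a cycle is followed by $k_j$ or $z_j$. We have $\Omega(z_i)<\Omega(k_i)<\Omega(m_i)<\Omega(z_{i+1})$, and $\Omega(k_i)$ is odd. These priorities exceed those of all other vertices that lie on cycles.
- **(F3)** No positive cycle avoids both the bits and the vertices $k_i,l_i,m_i,z_i$. Indeed, the only cycle that avoids them is $(y,y')$.

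The first family [8, Table 4] has the same layout, except that each bit has just two vertices. In the notation of [8] the bits are the cycles $(d_i,e_i)$, and the vertices $e_i,f_i,g_i,h_i,k_i$ play the roles of our $h_i,k_i,l_i,m_i,z_i$, respectively. The remaining vertices are the sink, the deceleration lane and its two roots, and these span an acyclic graph. So (F1)–(F3) hold for this family too. We use nothing else about its structure.

**Proposition 10.** *In both families, the bits are the only positive cycles. Consequently, every connected snare is a bit, and every admissible strategy is finite.*

### 7.2 Polynomial Termination

Fix a run of $\mathrm{Augment}(\mathrm{All})$ or $\mathrm{Augment}(\mathrm{Optimal})$ from an admissible strategy on one of these games. Iteration $t$ turns $\sigma_t$ into $\sigma_{t+1}$, and $S_t$ is the set $S$ after the recording step of that iteration. By Propositions 5 and 10, each $S_t$ is a set of bits.

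A strategy *closes* a bit if it selects all of the bit's Max edges. In a general game, several simultaneous switches could close a cycle without a back edge ever being seen. The next proposition rules this out in the cases that matter.

**Proposition 11.** *In such a run, if $\sigma_t$ is inconsistent with a bit $C$, and $\sigma_T$ closes $C$ for some $T>t$, then $C\in S_{T-1}$.*

So, while $S$ does not grow, the snare offered by Proposition 9 is already recorded, which Proposition 8 forbids. This yields the main theorem.

**Theorem 12.** *Let $G$ be the $n$-bit game of either family in Section 7.1, with or without retreat edges, and let $\alpha$ be $\mathrm{All}$ or $\mathrm{Optimal}$. From every admissible strategy, $\mathrm{Augment}(\alpha)$ reaches an optimal strategy within*
$$(n+1)\bigl(1+N^2\ln(2N^2M)\bigr)=O(n^4\log n)$$
*iterations. In particular, it runs in polynomial time on these games.*

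## 8 Conclusions and Further Work

Fearnley's algorithms are fast on these two families for two reasons: the games have few connected snares, and back edges reveal them in time. The timing mechanisms in Friedmann's construction play no part in the proof.

We have not tried to optimize the bound, and the true number of iterations may be much smaller. Propositions 8 and 9 hold in every game, so it would be interesting to find wider classes of games for which analogues of Propositions 10 and 11 are true. By [9], a polynomial bound cannot be expected in general.

## A Proofs for Section 3

### A.1 Proof of Proposition 2

Follow $\chi$ and $\tau$ from any vertex of $W$. The play stays in the graph of the snare, so it ends in a positive cycle. ∎

## B Proofs for Section 4

### B.1 Proof of Proposition 4

Every edge of $G_{\sigma[F]}$ has non-negative $\sigma$-slack. A cycle of this graph either lies in $G_\sigma$ or contains an edge of $F$, which has positive slack. In both cases the cycle is positive, so $\sigma[F]$ is admissible. The claims about valuations now follow from (1), since for $(v,u)\in F$ every path from $v$ in $G_{\sigma[F]}$ begins with that edge.

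If no edge is profitable, then every play against $\mathrm{br}(\sigma)$ uses only edges of slack at most zero. Such a play from $v$ either ends in a non-positive cycle or reaches the sink with weight at most $\mathrm{Val}^\sigma(v)$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5

Let $K$ be the critical set and let $\sigma'=\sigma[v\mapsto u]$. The edge $(v,\sigma(v))$ leaves $\mathrm{Subtree}(v)$, so every path of $G_\sigma$ inside the subtree is also a path of $G_{\sigma'}$.

The tree path from any vertex of $K$ to $v$ stays in the subtree, and hence in $K$. The vertex $v$ now moves to $u$, and $u$ reaches all of $K$ within $K$. So $\sigma'$ never leaves $K$, and $K$ induces a strongly connected subgraph of $G_{\sigma'}$. Its cycles are positive because $\sigma'$ is admissible.

Suppose that $(x,y)$ is an escape. Then $y\notin\mathrm{Subtree}(v)$, since otherwise $y\in K$. The tree path from $y$ therefore survives in $G_{\sigma'}$, so $v$ reaches the sink in that graph. Every vertex reaches $v$ or the sink along its tree path, and so $\sigma'$ is finite. The path from $v$ in $T^{\sigma'}$ must leave $K$, and it can do so only by an escape. ∎

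### C.2 Proof of Proposition 6

By Proposition 2, the edges of $\chi$ and $\mathrm{br}(\sigma)$ contain a positive cycle. Some edge of this cycle has positive slack. The edges of $\mathrm{br}(\sigma)$ have slack zero, so this is an edge of $\chi$, and it is profitable. ∎

## D Proofs for Section 6

### D.1 Proof of Proposition 7

Proposition 6 supplies a switch for as long as the strategy is finite and inconsistent. Each switch makes one more vertex agree with $\chi$, so there are at most $|W|$ of them. No valuation decreases, by Proposition 4.

If $\sigma'$ is not finite, then $\Phi(\sigma')=\infty$. Otherwise $\mathrm{br}(\sigma')$ uses an escape $(x,y)$, and
$$\mathrm{Val}^{\sigma'}(x)=w(x)+\mathrm{Val}^{\sigma'}(y)\ge w(x)+\mathrm{Val}^{\sigma}(y)=\mathrm{Val}^\sigma(x)+r^\sigma(x,y).$$
So $x$ alone gains at least $\mathrm{SnareIncrease}^\sigma(W)$. ∎

### D.2 Proof of Proposition 8

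Let $R$ be the largest slack of a Max edge. Some edge is profitable, so $R\ge1$. The policy $\mathrm{All}$ switches an edge of slack $R$, so it increases $\Phi$ by at least $R$, by Proposition 4. The policy $\mathrm{Optimal}$ does at least as well.

The algorithm compares the gain of $\alpha$ with the largest value of $\mathrm{SnareIncrease}^\sigma$ on $S$. If the gain of $\alpha$ is larger, or $S$ is empty, then it takes that gain. Otherwise the largest value is positive, so $\sigma$ is inconsistent with the chosen snare and Proposition 7 applies. In both cases $\delta$ is at least each of the quantities compared. ∎

### D.3 Proof of Proposition 9

Let $H$ be the subgraph of $G_\rho$ that keeps the edges of $\sigma$-slack at most $\delta$. It contains every edge of $\rho$ and every edge of $\mathrm{br}(\sigma)$. So every vertex other than the sink has an outgoing edge in $H$.

Some vertex $v$ has $\mathrm{Val}^\rho(v)-\mathrm{Val}^\sigma(v)>N\delta$. A simple path in $H$ has slack at most $N\delta$, so by (1) the vertex $v$ cannot reach the sink in $H$.

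Let $W$ be a bottom component of $H$ that $v$ can reach. No edge of $H$ leaves $W$. Hence every vertex of $W$ has a successor in $W$, the strategy $\rho$ stays in $W$, and every escape has slack greater than $\delta$. All cycles of $G_\rho$ are positive, so $(W,\rho|_W)$ is a connected snare. ∎

## E Proofs for Section 7

### E.1 Proof of Proposition 10

Suppose that a cycle contains one of $z_i,k_i,m_i$, and take the largest such $i$. By (F2) it contains neither $m_i$ nor $z_i$, since it would then go on to some $k_j$ or $z_j$ with $j>i$. Its highest priority is therefore $\Omega(k_i)$, and it is negative.

A positive cycle thus avoids every $z_i,k_i,m_i$, and hence every $l_i$. By (F3) it meets a bit. By (F1) it cannot enter that bit from outside, so it is the bit.

In the graph of a connected snare, every edge lies on a positive cycle. The graph is therefore a union of bits. Since the bits are disjoint, it is a single bit.

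If an admissible strategy $\sigma$ were not finite, then $G_\sigma$ would have a bottom component other than the sink. This would be a connected snare without an escape, but every bit has an escape. ∎

### E.2 Proof of Proposition 11

Whenever an edge of $C$ is a profitable back edge at the start of an iteration, that iteration records $C$, by Propositions 5 and 10.

*First family.* The bit consists of a Max vertex $v$ and a Min vertex $h$. Since $\sigma_t$ is inconsistent with it, the best response moves from $h$ to $v$, and $(v,h)$ is profitable by Proposition 6. This is a back edge, so $C\in S_t$.

*Second family.* Write $C=C_i=(e,f,g,h)$. By Proposition 6, the strategy $\sigma_t$ does not close $C$. So one of the iterations $t,\dots,T-1$ turns a strategy $\sigma$ that does not close $C$ into one that does. If this iteration calls $\mathrm{FixSnare}$, then it does so on a recorded bit that meets $C$, and so $C$ is recorded. Otherwise it switches a set of edges that are profitable in $\sigma$. We will show that one of them is a back edge on $C$. All valuations and tree paths below refer to $\sigma$.

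Every edge of $C$ is in $G_\sigma$ or is profitable, so it has non-negative slack. That is, $\mathrm{Val}(v)\le w(v)+\mathrm{Val}(u)$ for every edge $(v,u)$ of $C$. The only positive weight on $C$ is $w(h)$. Summing along $C$ shows that any two valuations on $C$ differ by at most $w(h)$.

Call a vertex *high* if it is the sink or its priority exceeds $\Omega(h)$. The *anchor* of a vertex is the first high vertex on its tree path. If two vertices have different anchors, then some high vertex other than the sink lies on exactly one of their tree paths. The difference of their valuations is then a signed sum of distinct powers of $N$, the largest of which is at least $N\,w(h)$. Its absolute value exceeds $N\,w(h)/2>w(h)$. Hence all vertices of $C$ have the same anchor $A$.

By the table, every edge that leaves $C$ goes to a high vertex, except for $(e,s)$. The vertex $s$ has positive weight, and all of its successors are high.

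Let $v$ be the first of $e,f,g$ at which $\sigma$ leaves $C$, and let $u$ follow $v$ on $C$. The edge $(v,u)$ is switched, so it is profitable. Either $\sigma(v)=A$, or $\sigma(v)=s$ and $\sigma(s)=A$. It follows that
$$\mathrm{Val}(u)>\mathrm{Val}(\sigma(v))\ge\mathrm{Val}(A).\tag{2}$$
It also follows that $A\ne m_i$, because $h$ is the only predecessor of $m_i$.

Consider the vertex at which the tree path from $u$ first leaves $C$. It is not $h$, because $A\neq m_i$. If it came after $v$ in the order $e,f,g$, then the path from $u$ would reach $A$ through vertices of $\{f,g\}$ only. These have negative weight, which contradicts (2). By the choice of $v$, the path therefore leaves $C$ at $v$. So $u\in\mathrm{Subtree}(v)$, and $(v,u)$ is a back edge. ∎

### E.3 Proof of Theorem 12

By Propositions 4 and 10, every strategy in the run is finite. Each iteration increases $\Phi$, so the run ends, and by Proposition 4 it ends at an optimal strategy.

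Divide the run into *phases*, which are the maximal intervals of iterations on which $S_t$ is constant. The sets $S_t$ form an increasing chain of sets of bits, so there are at most $n+1$ phases. Consider a phase $t_0\le t<T$, and put
$$D_t=\Phi(\sigma_T)-\Phi(\sigma_t),\qquad \delta_t=D_t-D_{t+1}.$$

We claim that $D_t\le N^2\delta_t$ throughout the phase. Suppose that this fails at $t$. By Proposition 8, we may apply Proposition 9 to $\sigma_t$, $\sigma_T$ and $\delta_t$. Together with Proposition 10, this gives a bit $C$ that $\sigma_T$ closes and that satisfies
$$\mathrm{SnareIncrease}^{\sigma_t}(C)>\delta_t>0.$$
So $\sigma_t$ is inconsistent with $C$, and Proposition 11 gives $C\in S_{T-1}=S_t$. The displayed inequality now contradicts Proposition 8.

The claim says that $D_{t+1}\le(1-N^{-2})D_t$. Every valuation has absolute value at most $NM$, so $D_{t_0}\le2N^2M$. Therefore
$$1\le D_{T-1}\le 2N^2M\exp\bigl(-(T-1-t_0)/N^2\bigr),$$
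and the phase has at most $1+N^2\ln(2N^2M)$ iterations. Since $N=O(n)$ and $\ln M=O(n\log n)$, the whole run has $O(n^4\log n)$ iterations.

An iteration makes one call to $\alpha$, at most one graph search for each edge, and $O(N)$ shortest-path computations on integers of $O(n\log n)$ bits. Each of these takes polynomial time, by [14] in the case of the call to $\mathrm{Optimal}$. ∎
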